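# Minimax Regret Treatment Choice with Finite Samples and Selective Attrition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the choice between two treatments after a finite trial in which some outcomes are missing. Stoye (2007) derived an exact minimax regret rule when missingness does not depend on treatment and the number of observed outcomes is fixed, and left attrition in response to treatment open. We obtain three results. (i) Under assignment by fair coin tosses, we solve the attrition problem exactly, for every sample size and every compact set of possible response rates. (ii) For arbitrary fixed arm sizes and a common lower bound on the response rates, we find the exact threshold up to which sampling error costs nothing, and a minimax regret rule on that range. (iii) Contrary to a claim in Stoye (2007), splitting the sample evenly is not equivalent to tossing coins. It is strictly worse on an interval of response rates whose endpoints we determine.

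**Keywords.** Minimax regret, attrition, missing data, partial identification, experimental design.

## 1 Introduction

A planner must choose between two treatments on the evidence of a randomized trial. Some subjects leave the trial before their outcomes are recorded. Whether a subject leaves may depend on the treatment she received and on how she fared under it. The planner therefore faces sampling error, a random number of usable observations, and an identification problem that no sample size removes. We ask which rule minimizes the maximal expected regret, evaluated exactly in finite samples as in Manski (2007).

Manski (2007) solves this problem when the distribution of observed outcomes is known. He also gives a finite sample rule when at least half the data are missing and no sample cell is empty. Stoye (2007, theorem 4) allows any share of missing data, but requires that selection precede treatment and that the number of observed outcomes be fixed. He names treatment-dependent attrition, with its random sample composition, as an open problem. Stoye (2012) covers further kinds of limited validity, for a binomial sample of fixed size and for a Gaussian signal. The later exact results of Yata (2021) and Montiel Olea, Qiu and Stoye (2026a) assume Gaussian data with known variance, and Montiel Olea, Qiu and Stoye (2026b) reach other models asymptotically. Unequal arm sizes are handled numerically even when no data are missing (Guggenberger and Huang 2025).

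This paper goes beyond Stoye's theorem in two directions.

- **Attrition.** With coin toss assignment, minimax regret is achieved by a truncated linear function of a simple score. Response rates may differ across arms and be unknown, and cells may be empty. The rule depends on the possible response rates only through their smallest average.
- **Fixed arm sizes.** For any two arm sizes, an explicit hypergeometric formula says when the finite sample value equals the value with unlimited data. For equal arm sizes, we also determine exactly when missing data can be ignored. Stoye (2007) asserts that both thresholds coincide with the one for coin tosses. We show that they lie strictly on opposite sides of it whenever each arm has at least two observations.

Section 2.1 sets up the model. Sections 2.2 and 2.3 solve the attrition problem, section 2.4 treats fixed arm sizes, and section 2.5 compares designs. Section 3 lists what remains open. Proofs are in the appendix.

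## 2 Analysis of the Treatment Choice Problem

### 2.1 Setup and Notation

Each member of the population has potential outcomes $Y_0,Y_1\in[0,1]$ and response indicators $Z_0,Z_1\in\{0,1\}$. If she receives treatment $t$, then $Y_t$ is observed iff $Z_t=1$. Let $p_t\equiv\Pr(Z_t=1)$. A *state* $s$ is any distribution of $(Y_0,Y_1,Z_0,Z_1)$ for which $(p_0,p_1)$ lies in a known, nonempty, compact set $\mathcal P\subseteq[0,1]^2$. Define
$$
p\equiv\min_{(p_0,p_1)\in\mathcal P}\frac{p_0+p_1}{2},\qquad \lambda\equiv\frac{p}{1-p}.
$$
We assume $0<p<1$. The case $p=1$ is solved in Stoye (2009), and for $p=0$ it is optimal to toss a coin and ignore the data.

A treatment rule maps the sample into a probability $\delta$ of assigning treatment 1. We write $\delta=(1+\psi)/2$ and call $\psi\in[-1,1]$ a rule as well. With $\tau\equiv\mathbb E Y_1-\mathbb E Y_0$, regret is
$$
R(\psi,s)=\tfrac12\left(|\tau|-\tau\,\mathbb E_s\psi\right).
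$$
A rule achieves minimax regret if it minimizes $\sup_sR(\psi,s)$, and the minimum is the problem's *value*.

Subjects are drawn independently from the population. Under *randomized assignment*, their treatments $T$ are independent tosses of a fair coin. Sample size can be counted in two ways.

- **(E)** $N$ subjects are *enrolled*, and the planner sees $(T,Z_T,Z_TY_T)$ for each.
- **(O)** Enrollment continues until $N$ outcomes have been *observed*. Nonrespondents may or may not be recorded.

The model of Stoye (2007) is (O) with $Z_0=Z_1$. Our results apply to it because, when $p_0=p_1$, every state used in a lower bound can be chosen with $Z_0=Z_1$.

From now on outcomes are binary. This loses nothing, by Schlag's (2006) device of replacing each observed $y$ with a Bernoulli draw of mean $y$: every state then yields the same regret as a binary state with the same response rates and conditional means.

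Finally, let $\operatorname{clip}(x)\equiv\max\{-1,\min\{x,1\}\}$ and $\operatorname{sgn}0\equiv0$.

### 2.2 Treatment Rules

Give each subject the score
$$
X\equiv Z_T(2T-1)(2Y_T-1)\in\{-1,0,1\},
$$
and let $I$ be the sum of the scores. This is the statistic of Stoye (2009), with nonrespondents scored zero. Without missing data, $\delta_1\equiv(1+\operatorname{sgn}I)/2$ achieves minimax regret (Stoye 2009; see also Canner 1970 and Schlag 2006).

We calibrate the rule against a reference distribution. Under $\mathbb E_\Delta$, let $W_m$ be a sum of $m$ independent $\pm1$ variables with mean $\Delta$, and let $I=W_M$. Here $M$ is an independent Binomial$(N,p)$ variable in case (E), and $M=N$ in case (O). Put
$$
\beta\equiv\mathbb E_0|I|,\qquad H(\Delta)\equiv\mathbb E_\Delta\operatorname{sgn}I,\qquad b_m\equiv\mathbb E_0|W_m|.
$$

**Theorem 1** *Consider randomized assignment under (E) or (O), with any $N\ge1$ and any $\mathcal P$. Minimax regret is achieved by*
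$$
\delta^*\equiv\frac{1+\operatorname{clip}(c^*I)}{2}.
$$
*If $\lambda\ge\beta$, then $c^*=1$, so that $\delta^*=\delta_1$. If $\lambda<\beta$, then $c^*$ is the unique $c\in(0,1)$ with*
$$
\mathbb E_0\min\{cI^2,|I|\}=\lambda .
$$

Three features deserve comment.

- The rule uses the sample only through $I$. Under (E) the data are informative about $(p_0,p_1)$, but using that information cannot lower maximal regret. Nor is it necessary to reweight the arms or to treat empty cells separately.
- Under (O), the threshold $\lambda=b_N$ is that of Stoye (2007, theorem 4), whose constant $B$ equals $b_N/2$. In this case, scoring reduces the problem to the binomial one in Stoye (2007, 2012). The main novelty is case (E). There one cannot simply condition on the number of respondents: $c^*$ is calibrated on average, so that large samples compensate for small ones.
- Stoye (2007) mixes two rules, and Stoye (2012) discards observations beyond a critical sample size. Our rule instead has the truncated linear shape that Montiel Olea, Qiu and Stoye (2026a) found for Gaussian data.

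### 2.3 Value Function

**Proposition 2** *The value of the problem in theorem 1 is*
$$
V=\frac{1-p}{2}\max_{\Delta\in[0,1]}(1+\lambda\Delta)\left(1-H(\Delta)\right).
$$
*It equals $(1-p)/2$ iff $\lambda\le\beta$, and is larger otherwise. For each $N$ and either way of counting, there is a $p_N^*\in[0,1)$ such that $\lambda\le\beta$ iff $p\le p_N^*$.*

No sample size can push regret below $(1-p)/2$. Since $\beta\to\infty$ as $N\to\infty$, this floor is reached at a finite $N$. That happens even under (E), where every trial has a positive chance of producing no outcomes at all.

Attrition does move the threshold. For $N=2$ it is $1/2$ under (O) but $(3-\sqrt5)/2\approx0.38$ under (E). Thus having half the data missing no longer guarantees that sampling error is costless.

### 2.4 Treatment Choice with Fixed Arm Sizes

Now let the sample consist of $N_t\ge1$ independent draws of $Y_t$ given $Z_t=1$, for $t=0,1$, and let $N=N_0+N_1$. In this section we assume $(p,p)\in\mathcal P\subseteq[p,1]^2$. The *stratified* design of Stoye (2007) has $N_0=N_1$.

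Let $D\equiv\bar y_1-\bar y_0$ be the difference in sample means. Let $\mathbb E^k$ denote the average over all binary samples with $k$ successes in total. This is the hypergeometric distribution of Fisher's exact test. Define
$$
d_k\equiv\min_{m\in\mathbb R}\mathbb E^k|D-m|,\qquad
v_k\equiv\mathbb E^kD^2=\frac{k(N-k)}{N_0N_1(N-1)},\qquad
\Lambda\equiv\min_{0<k<N}\frac{d_k}{v_k}.
$$

**Theorem 3** *For any $N_0,N_1\ge1$, the value equals $(1-p)/2$ iff $\lambda\le\Lambda$, and is larger otherwise. If $\lambda\le\Lambda$, then for each $0<k<N$ there are $c_k>0$ and $e_k$ such that $\psi_k\equiv\operatorname{clip}(c_kD+e_k)$ satisfies*
$$
\mathbb E^k\psi_k=0,\qquad \mathbb E^k[D\psi_k]=\lambda v_k. \tag{1}
$$
*Minimax regret is then achieved by using $\psi_k$ when the sample has $k$ successes, with $\psi_0=\psi_N=0$.*

Under coin tosses, the distribution of $I$ does not depend on the overall success rate. With fixed arm sizes it does. The rule must then be equally sensitive to the treatment effect at every success rate, and the least favorable total $k$ sets the threshold.

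For the stratified design we can also say when missing data may be ignored. Let $N_0=N_1=n$, take $H$ from case (O) with $N=2n$, and define
$$
G_+(\lambda)\equiv\max_{\Delta\in[0,1]}(1+\lambda\Delta)(1-H(\Delta)),\qquad
G_-(\lambda)\equiv\max_{\Delta\in[0,1]}(1-\lambda\Delta)\left(2-(1-\Delta)^n\right).
$$

**Theorem 4** *Let $N_0=N_1=n\ge2$. The maximal regret of $\delta_1$ is $\frac{1-p}{2}\max\{G_+(\lambda),G_-(\lambda)\}$. The equation $G_+=G_-$ has a unique positive root $\bar\Lambda$, and*
$$
\Lambda<b_N<\bar\Lambda<n .
$$
*The rule $\delta_1$ achieves minimax regret iff $\lambda\ge\bar\Lambda$.*

Stoye (2007) gives the argument for his theorem 4 under randomized assignment and states that it extends to the stratified design. Theorems 3 and 4 show that this extension fails for every even $N\ge4$, as do the stratified parts of his propositions 5 and 6.

For a direct check, take $N=4$ and $p=3/5$, where he prescribes $\delta_1$ and reports the value $0.2$. Let respondents succeed with probability $0$ under treatment 0 and $0.1$ under treatment 1. Let nonrespondents succeed under treatment 0 only. Then $\tau=-0.34$ and $\mathbb E\delta_1=0.595$, so regret is $0.2023$. The discrepancy approaches a factor of two in large samples: since $b_N\le\sqrt{2n}$, setting $\Delta=n^{-3/4}$ shows that $G_-(b_N)\to2$.

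The largest $p$ for which the value is $(1-p)/2$ compares as follows.

| Observed outcomes $N$ | 4 | 6 | 8 | 10 |
|---|---|---|---|---|
| Randomized, $b_N/(1+b_N)$ | 0.600 | 0.652 | 0.686 | 0.711 |
| Stratified, $\Lambda/(1+\Lambda)$ | 0.500 | 0.600 | 0.643 | 0.682 |

### 2.5 Optimal Sample Design

A general design may assign each subject at random and as a function of the record so far. Under (O), it must reach $N$ observed outcomes with probability one.

**Proposition 5**

*(i) No design has a smaller value than randomized assignment under (O). The same holds under (E) if $(p,p)\in\mathcal P$.*

*(ii) In the setting of theorem 4, the stratified design has a strictly larger value than randomized assignment under (O) iff $\Lambda<\lambda<\bar\Lambda$.*

*(iii) Let $\mathcal P=\{(p,p)\}$, let $N$ be odd, and let $\lambda=b_N$. Suppose the treatments of the $N$ observed units are drawn in advance from some joint distribution. This design is optimal iff the number of treated units is Binomial$(N,1/2)$.*

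By part (iii), at the critical response rate coin tossing is the only optimal nonadaptive design, up to the order of the sample. Hull (2026) gives a related minimax comparison of independent and balanced assignment for estimation.

## 3 Summary and Outlook

We solved the minimax regret problem with treatment-dependent attrition under coin toss assignment. For fixed arm sizes, we found exactly when sampling error is costless and, for equal arms, when missing data can be ignored.

Some cases remain unsolved. We have no minimax regret rule for equal arm sizes when $\Lambda<\lambda<\bar\Lambda$, or for unequal arm sizes when $\lambda>\Lambda$. Theorem 3 does not cover arm-specific lower bounds on the response rates, or fixed enrollment per arm followed by attrition. We also do not know the best design under (E) when the response rates are known to differ.

## A Proofs

**Preliminaries** The main difficulty is to show that a rule with the right slope at $\Delta=0$ controls regret globally. The following lemma does this for both kinds of design. Its last step is the classical sign-change argument of Karlin and Novikoff (1963).

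**Lemma 6** *Let $x$ be a random variable with finite support and mean zero. Let $\psi=\operatorname{clip}(cx+e)$ with $c>0$. Let $u=u(x)$, where $u$ is convex on $\mathbb R$ and $u\ge x^2-1$ on the support of $x$. Suppose that*
$$
\mathbb E\psi=\mathbb Eu=\mathbb E[xu]=0,\qquad\mathbb E[x\psi]=\mathbb Ex^2 .
$$
*For $r\in(0,1]$, let $\phi$ be either of*
$$
(1+r^2)\psi-2rx+r^2u,\qquad x+u/2-\psi .
$$
*Then $\mathbb E[\phi\exp(\theta x)]\ge0$ for all $\theta\ge0$.*

*Proof.* Both functions have mean zero, and $\mathbb E[x\phi]$ equals $(1-r)^2\mathbb Ex^2$ and $0$, respectively.

The first function is convex on the half-line $cx+e\le1$. At the other support points, $\psi=1$ and $\phi\ge(1-rx)^2\ge0$. The second is convex on the half-line $cx+e\ge-1$. At the other support points, $\psi=-1$ and $\phi\ge(1+x)^2/2\ge0$. In either case, the support points where $\phi<0$ are consecutive.

If there are none, we are done. Otherwise, let $L$ be the secant of $\exp(\theta x)$ through the first and last of them, or the tangent if they coincide. Then $\phi\cdot(\exp(\theta x)-L)\ge0$ on the support. Since $L$ has nonnegative slope, $\mathbb E[\phi\exp(\theta x)]\ge\mathbb E[\phi L]\ge0$. ∎

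We will combine the lemma with the following fact. For $z,w\ge0$,
$$
(1+r^2)F\ge2rz-r^2zw\ \text{ for all }r\in(0,1]\quad\Longrightarrow\quad F\ge\frac{z}{1+w}. \tag{2}
$$
Indeed, $r=1/(1+w)$ gives $F\ge zr(1+r)/(1+r^2)\ge zr$.

**Theorem 1 and Proposition 2** The function $c\mapsto\mathbb E_0\min\{cI^2,|I|\}$ is continuous, vanishes at $0$, equals $\beta$ at $1$, and is strictly increasing while below $\beta$. Hence $c^*$ is well defined. Let $V$ be the expression in proposition 2.

*Step 1: Bounds for a fixed number of respondents.* Fix $c\in(0,1]$ and let $\psi(i)=\operatorname{clip}(ci)$. This function is odd, nondecreasing, and concave on $[0,\infty)$. Put
$$
F_m(\Delta)\equiv\mathbb E_\Delta\psi(W_m),\qquad
\ell_m\equiv F_m'(0)=\mathbb E_0[W_m\psi(W_m)],
$$
and $\gamma_m\equiv\ell_m/m>0$ for $m\ge1$.

We first show that $\ell_m$ is nondecreasing and $\gamma_m$ is nonincreasing. Regard the $W_m$ as partial sums of one sequence. For $i\ge1$, concavity and monotonicity give
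$$
\mathbb E_0[\psi(W_m)\mid W_{m+1}=i]\le\psi(i),\qquad
\mathbb E_0[\psi(W_{m+1})\mid W_m=i]\le\psi(i).
$$
By symmetry, the first inequality yields $\ell_m=\mathbb E_0[W_{m+1}\psi(W_m)]\le\ell_{m+1}$. The second, with exchangeability, yields $m\gamma_{m+1}=\mathbb E_0[W_m\psi(W_{m+1})]\le m\gamma_m$.

Next, $F_m$ is linear for $m\le1$, and for $m\ge2$,
$$
F_m''(\Delta)=\tfrac14m(m-1)\,\mathbb E_\Delta h(W_{m-2}),\qquad h(i)\equiv\psi(i+2)-2\psi(i)+\psi(i-2).
$$
The function $h$ is odd. It is nonpositive for $i\ge2$ by concavity, and $h(1)=\psi(3)-3\psi(1)\le0$. For $\Delta\ge0$, each value $i>0$ is at least as likely as $-i$. So $F_m$ is concave on $[0,1]$, and $F_m(\Delta)\le\ell_m\Delta$ there.

For a lower bound, let $m\ge1$ and apply lemma 6 under $\mathbb E_0$ with
$$
x=\gamma_mW_m,\qquad u=\gamma_m^2(W_m^2-m).
$$
The moment conditions follow from symmetry and the definition of $\gamma_m$. Also $u\ge x^2-1$, because $\ell_m^2\le m$ by Cauchy–Schwarz. For $\Delta\in[0,1)$, the distribution under $\mathbb E_\Delta$ has density proportional to $\exp(\theta x)$ relative to that under $\mathbb E_0$, for some $\theta\ge0$. Moreover, $\mathbb E_\Delta x=\ell_m\Delta$ and $\mathbb E_\Delta u=\ell_m\Delta\cdot(m-1)\gamma_m\Delta$. By (2), and by continuity at $\Delta=1$,
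$$
F_m(\Delta)\ge\frac{\ell_m\Delta}{1+(m-1)\gamma_m\Delta}\ge\frac{\ell_m\Delta}{1+\ell_{m-1}\Delta}. \tag{3}
$$

*Step 2: Averaging over the number of respondents.* Let $F\equiv\mathbb EF_M$ and $\ell\equiv\mathbb E\ell_M=\mathbb E_0\min\{cI^2,|I|\}$. We claim that
$$
\frac{\ell\Delta}{1+\ell\Delta}\le F(\Delta)\le\ell\Delta\qquad\text{for }\Delta\in[0,1]. \tag{4}
$$
The upper bound is immediate from step 1, and so is the lower bound under (O).

Under (E), let $M'$ be Binomial$(N-1,p)$, so that $\mathbb E[Mg(M)]=Np\,\mathbb Eg(M'+1)$ for any $g$. Then (3) gives
$$
F(\Delta)\ge Np\Delta\,\mathbb E\frac{\gamma_{M'+1}}{1+\ell_{M'}\Delta}
\ge Np\Delta\,\mathbb E[\gamma_{M'+1}]\;\mathbb E\frac1{1+\ell_{M'}\Delta}
\ge\frac{\ell\Delta}{1+\ell\Delta}.
$$
The second inequality holds because two nonincreasing functions of $M'$ have nonnegative covariance. The third uses $Np\,\mathbb E\gamma_{M'+1}=\ell$, Jensen's inequality, and $\mathbb E\ell_{M'}\le\ell$.

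*Step 3: Consequences for $V$.* For $c=1$ we have $F=H$ and $\ell=\beta$. By (4), $V=(1-p)/2$ if $\lambda\le\beta$. If $\lambda>\beta$, then $(1+\lambda\Delta)(1-H(\Delta))$ has derivative $\lambda-\beta>0$ at zero, so $V>(1-p)/2$.

The condition $\lambda\le\beta$ reads $(1-p)\beta/p\ge1$. The ratio $\beta/p$ is nonincreasing in $p$, as it equals $b_N/p$ under (O) and $N\,\mathbb E\gamma_{M'+1}$ under (E). So $(1-p)\beta/p$ decreases continuously to zero as $p\to1$, which gives $p_N^*$.

From now on let $c=c^*$, so that $\ell=\min\{\lambda,\beta\}$. Then
$$
\tfrac{1-p}{2}(1+\lambda\Delta)(1-F(\Delta))\le V\qquad\text{for all }\Delta\in[-1,1]. \tag{5}
$$
For $\Delta\ge0$, this follows from (4) if $\lambda<\beta$ and from the definition of $V$ otherwise. For $\Delta<0$, oddness and (4) give $0\le1-F(\Delta)\le1+\lambda|\Delta|$, so the left side is at most $(1-p)/2$.

*Step 4: Regret is at most $V$ in every state.* Let $a_\pm\equiv\Pr(X=\pm1)$ for an enrolled subject, and let $q\equiv a_++a_-=(p_0+p_1)/2\ge p$. We have
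$$
\tau=1-\Pr(Y_1=0)-\Pr(Y_0=1)\le1-2a_-,
$$
and likewise $-\tau\le1-2a_+$. As $\psi$ is odd, it suffices to treat $\tau>0$. Then $2R\le(1-2a_-)(1-\mathbb E_s\psi(I))$.

Under (O), $I$ has the reference distribution with $\Delta=(a_+-a_-)/q$. Furthermore,
$$
1-2a_-=1-q(1-\Delta)\le1-p(1-\Delta)=(1-p)(1+\lambda\Delta),
$$
so (5) applies.

Under (E), suppose first that $a_-\le p$. Move probability from $X=1$ to $X=0$ until $a_+=p-a_-$. This can only lower $\mathbb E_s\psi(I)$. It produces the reference distribution with $\Delta=1-2a_-/p$, for which $1-2a_-=(1-p)(1+\lambda\Delta)$. Again (5) applies.

Suppose finally that $a_->p$. Let $g(a)$ be the mean of $\psi$ evaluated at a Binomial$(N,a)$ variable. Then $\mathbb E_s\psi(I)\ge-g(a_-)$. As the Bernstein polynomial of a concave sequence, $g$ is concave. Also $g(0)=0$ and $g(p)=F(1)\le\lambda$. Hence $g(a_-)\le\lambda a_-/p=a_-/(1-p)$, and
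$$
2R\le(1-p-a_-)\left(1+\frac{a_-}{1-p}\right)\le1-p\le2V .
$$

*Step 5: No rule does better.* Choose $(p_0,p_1)\in\mathcal P$ with average $p$, and fix $\Delta\in[0,1)$. In state $s^+$, respondents succeed with probability $(1+\Delta)/2$ under treatment 1 and $(1-\Delta)/2$ under treatment 0. Missing values of $Y_1$ equal 1, and missing values of $Y_0$ equal 0. State $s^-$ replaces each $Y_t$ with $1-Y_t$.

In $s^\pm$ we have $\tau=\pm(1-p)(1+\lambda\Delta)$, and $I$ has the reference distribution with parameter $\pm\Delta$. The likelihood ratio of the full record, including nonrespondents, is $\left(\frac{1+\Delta}{1-\Delta}\right)^I$. The average of the two regrets is therefore minimized by $\operatorname{sgn}I$, and the minimum is $\frac{1-p}{2}(1+\lambda\Delta)(1-H(\Delta))$. Taking the supremum over $\Delta$ gives $V$. ∎

**Theorem 3** Let $\mu_t\equiv\mathbb E(Y_t\mid Z_t=1)$, $\Delta\equiv\mu_1-\mu_0$, $z\equiv\lambda\Delta$, and $F\equiv\mathbb E_s\psi$. Given $(\mu_0,\mu_1)$, the extreme values of $\tau$ are $p\Delta\pm(1-p)$, attained at $p_0=p_1=p$. So the maximal regret of $\psi$ is
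$$
\frac{1-p}{2}\max_{\mu_0,\mu_1}\max\{(1+z)(1-F),\ (1-z)(1+F)\}. \tag{6}
$$
Setting $z=0$ shows that this is at least $(1-p)/2$. Its infimum over $\psi$ is attained, since the sample space is finite.

*Step 1: Necessity.* If (6) equals $(1-p)/2$, then $|F-z|\le zF$ everywhere. This gives first $|F|\le2|z|$ and then
$$
|F-z|\le2z^2. \tag{7}
$$
We now use the completeness argument familiar from unbiased testing (Lehmann and Romano 2005, chapter 4). Let the odds of $\mu_0$ and $\mu_1$ be $\omega$ and $\omega\exp(\eta)$, and let $S_t$ count the successes in arm $t$. For any statistic $f$,
$$
\mathbb E_sf=(1-\mu_0)^{N_0}(1-\mu_1)^{N_1}\sum_k\binom Nk\omega^k\,\mathbb E^k[f\exp(\eta S_1)].
$$
If $\mathbb E_sf=O(\Delta^2)$, the sum and its derivative in $\eta$ vanish at $\eta=0$ for every $\omega>0$. Hence each coefficient of $\omega^k$ does. Given $k$, we have $D=\frac{N}{N_0N_1}(S_1-kN_1/N)$, so
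$$
\mathbb E_sf=O(\Delta^2)\quad\Longrightarrow\quad\mathbb E^kf=\mathbb E^k[Df]=0\ \text{ for all }k. \tag{8}
$$
By (7), this applies to $f=\psi-\lambda D$, so $\psi$ satisfies (1). For every $m$, it follows that $\lambda v_k=\mathbb E^k[(D-m)\psi]\le\mathbb E^k|D-m|$. Thus $\lambda\le\Lambda$.

*Step 2: Construction.* Let $\lambda\le\Lambda$ and $0<k<N$. Let $m$ be a median of $D$ under $\mathbb E^k$ that lies in its support. Take $\operatorname{sgn}(D-m)$, reset its value at $D=m$ within $[-1,1]$ so that its mean is zero, and multiply by $\lambda v_k/d_k\le1$. The result takes values in $[-1,1]$ and satisfies (1).

Among all such functions of $D$, minimize $\mathbb E^k\psi^2$. The constraints are linear, so Lagrange multipliers exist, and the minimizer has the form $\operatorname{clip}(c_kD+e_k)$. Its covariance with $D$ is positive, so $c_k>0$.

If an arm has one observation, $D$ takes two values given $k$. Then (1) forces $\psi=\lambda D$, so $F=z$ and (6) equals $(1-p)/2$. For the rest of the proof, let $N_0,N_1\ge2$.

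*Step 3: A variance bound.* Let
$$
Q\equiv\frac{\bar y_0(1-\bar y_0)}{N_0-1}+\frac{\bar y_1(1-\bar y_1)}{N_1-1}
$$
be the unbiased estimator of the variance of $D$. We show that $\Lambda^2Q\le1$ in every sample. By symmetry, assume $n\equiv N_0\le N_1$.

If $n=2$, take $k=\lfloor N/2\rfloor$, so that $k(N-k)\ge(N^2-1)/4$. Centering at $S_0=1$ gives
$$
d_k\le\frac{N}{2N_1}\left(1-\frac{2k(N-k)}{N(N-1)}\right),\qquad\text{so}\qquad
\Lambda\le\frac{N(N-1)}{k(N-k)}-2\le\frac{2(N_1+1)}{N_1+3}.
$$
Also $Q\le N_1/(4(N_1-1))$. The claim follows because $N_1(N_1+1)^2\le(N_1-1)(N_1+3)^2$ for $N_1\ge2$.

Now let $n\ge3$ and $\rho\equiv n/N_1\le1$, and take expectations at $\mu_0=\mu_1=1/2$. Each term of $Q$ is at most $1/(3N_t)$; for $N_t=3$, use $\bar y_t(1-\bar y_t)\le2/9$. Hence $Q\le\frac43\mathbb ED^2$. Averaging $\Lambda v_k\le\mathbb E^k|D|$ over $k$ gives $\Lambda\le\mathbb E|D|/\mathbb ED^2$. It therefore suffices to prove $(\mathbb E|D|)^2\le\frac34\mathbb ED^2$. Since $2nD$ is distributed as $W_n+\rho W'_{N_1}$, with $W'$ an independent copy of $W$, this reads
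$$
\left(\mathbb E|W_n+\rho W'_{N_1}|\right)^2\le\tfrac34n(1+\rho). \tag{9}
$$

Let $j=\lceil n/2\rceil$, and let $\varepsilon=1$ for even $n$ and $\varepsilon=0$ for odd $n$. The largest atom of $W_n$ is $\pi_j\equiv4^{-j}\binom{2j}{j}$, and $b_n=2j\pi_j$. The even function $y\mapsto\mathbb E|W_n+y|$ has derivative $\Pr(|W_n|<y)$ at almost every $y>0$. This is at most $\pi_j$ times the number of integers in $(-y,y)$ with the parity of $n$. The integral of that count from $0$ to $y$ is at most $(y^2+\varepsilon)/2$. Since $\mathbb E(\rho W'_{N_1})^2=n\rho$, we obtain
$$
\mathbb E|W_n+\rho W'_{N_1}|\le\frac{\pi_j}{2}(2n+2-\varepsilon+n\rho).
$$

The sequence $(3j+1)\pi_j^2$ decreases, because $(3j+4)(2j+1)^2<(3j+1)(2j+2)^2$. It equals $63/64$ at $j=2$. As $3j+1=(3n+5-3\varepsilon)/2$, inequality (9) follows from
$$
32n(3n+5-3\varepsilon)(1+\rho)-21(2n+2-\varepsilon+n\rho)^2\ge0 .
$$
The left side is concave in $\rho$, so we check $\rho=0$ and $\rho=1$. For odd $n$, its values are $4(n-3)(3n+7)$ and $3n^2+68n-84$. For even $n$, they are $12n^2-20n-21$ and $3n^2+2n-21$. All four are nonnegative for $n\ge3$.

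*Step 4: Sufficiency.* Put $x=\lambda D$ and $u=\lambda^2(D^2-Q)$, so that $\mathbb E_sx=z$ and $\mathbb E_su=z^2$. Given $k$, each $\bar y_t$ is affine in $x$, so $u$ is a convex quadratic in $x$. Step 3 gives $u\ge x^2-1$, and (8) gives $\mathbb E^ku=\mathbb E^k[xu]=0$. Together with (1), these are the hypotheses of lemma 6 under $\mathbb E^k$, for $0<k<N$. For $k\in\{0,N\}$ we have $\psi=x=u=0$.

If $0<\mu_0\le\mu_1<1$, the distribution of the sample given $k$ has density proportional to $\exp(\theta x)$ relative to that under $\mathbb E^k$, with $\theta\ge0$. Applying the lemma and averaging over $k$ yields
$$
(1+r^2)F\ge2rz-r^2z^2,\qquad F\le z+z^2/2 .
$$
By (2), the first inequality gives $(1+z)(1-F)\le1$. The second gives $(1-z)(1+F)\le1$ for $z\le1$, and this is trivial for $z>1$. Exchanging the arms covers $\mu_1\le\mu_0$, and continuity covers the boundary. So (6) equals $(1-p)/2$. ∎

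**Theorem 4** By symmetry, take $\Delta\ge0$. Pair the observations across arms. The $n$ differences are independent with mean $\Delta$, and each is zero with probability
$$
\xi=\tfrac12(1-\Delta^2)+\tfrac12(\mu_0+\mu_1-1)^2.
$$
The score $I$ is twice their sum. For $\psi=\operatorname{sgn}I$ and fixed $\Delta$,
$$
\frac{\partial F}{\partial\xi}=\frac n2\left[\Pr(J=1)-\Pr(J=-1)\right]\ge0,
$$
where $J$ is the sum of $n-1$ differences. Thus $F$ is smallest at $\mu_0+\mu_1=1$, where it equals $H(\Delta)$. It is largest at $\mu_0=0$, where it equals $1-(1-\Delta)^n$. Substituting into (6) gives the maximal regret of $\delta_1$.

By proposition 2, $G_+=1$ for $\lambda\le b_N$ and $G_+>1$ for $\lambda>b_N$. In the latter range its maximizers lie in $(0,1)$, so it is strictly increasing. The function $G_-$ is nonincreasing. It exceeds 1 for $\lambda<n$, by differentiation at $\Delta=0$, and equals 1 for $\lambda\ge n$, because $2-(1-\Delta)^n\le1+n\Delta$. Both functions are continuous, and $b_N<\sqrt{2n}\le n$. So there is a unique root $\bar\Lambda$, and it lies in $(b_N,n)$.

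With equal arms, $d_k=\mathbb E^k|D|$ by symmetry. At $\mu_0=\mu_1=1/2$ we have $b_N=\mathbb E|D|/\mathbb ED^2$, which is an average of the ratios $d_k/v_k$ with positive weights. These ratios equal $n$ at $k=1$ and $n/2$ at $k=2$. Hence $\Lambda<b_N$.

The two states in step 5 of the proof of theorem 1 give the same likelihood ratio and the same distribution of $I$ under the stratified design. Its value is therefore at least $\frac{1-p}{2}G_+$, and $\delta_1$ attains this bound if $\lambda\ge\bar\Lambda$.

If $\lambda<\bar\Lambda$, then $G_->G_+\ge1$. For the rule $(1-\alpha)\operatorname{sgn}I$ and $\Delta\ge0$, the two terms in (6) are at most $G_++\alpha(1+\lambda)$ and $(1-\alpha)G_-+\alpha$. Both are below $G_-$ for small $\alpha>0$, so $\delta_1$ is not minimax. ∎

**Proposition 5** *(i)* Use the states $s^\pm$ from step 5 of the proof of theorem 1, with $p_0=p_1=p$ in case (E). Whatever the history and the treatment, a respondent's score has mean $\pm\Delta$. In case (E), each subject also responds with probability $p$. So $I$ has the reference distribution under every design. The assignment probabilities cancel from the likelihood ratio, and the lower bound $V$ persists.

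*(ii)* By proposition 2 and theorems 3 and 4, the two values agree for $\lambda\le\Lambda$ and for $\lambda\ge\bar\Lambda$, and differ for $\Lambda<\lambda\le b_N$.

Let $b_N<\lambda<\bar\Lambda$, and suppose a rule attains $\frac{1-p}{2}G_+$ under the stratified design. By sufficiency, we may write it as $\psi(S_0,S_1)$. It must minimize average regret over $s^\pm$ at a maximizer $\Delta\in(0,1)$ in the definition of $G_+$. These states give every sample positive probability, so $\psi=\operatorname{sgn}I$ whenever $S_0\ne S_1$. Expression (6) is convex in $\psi$ and unchanged when $\psi(S_0,S_1)$ is replaced by $-\psi(S_1,S_0)$. The average of these two rules is $\operatorname{sgn}I$, which is therefore minimax. This contradicts theorem 4.

*(iii)* A binomial number of treated units reproduces randomized assignment up to order, and is thus optimal.

Conversely, let a design and a rule attain $(1-p)/2$. Formulas (6) and (7) remain valid. Differentiating $F$ along $\mu_0+\mu_1=1$ gives $\mathbb E[I\psi]=\lambda=\mathbb E|I|$ at $\mu_0=\mu_1=1/2$. Since $N$ is odd, $I\ne0$, so $\psi=\operatorname{sgn}I$ on every possible sample.

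Let $\sigma_j$ be the $j$th elementary symmetric polynomial. For odd $N$, the majority function has the expansion
$$
\operatorname{sgn}I=\sum_{j\text{ odd}}\kappa_j\sigma_j(X_1,\dots,X_N),
$$
with $\kappa_j\ne0$ for every odd $j\le N$ (O'Donnell 2014, section 5.3). Put $\zeta_i=2T_i-1$ and $w=\mu_0+\mu_1-1$. Given the treatments, the $X_i$ are independent with means $\Delta+w\zeta_i$. By (7), $F=0$ and $\partial F/\partial\Delta=\lambda$ at $\Delta=0$. That is, for all $w\in(-1,1)$,
$$
\sum_{j\text{ odd}}\kappa_jw^j\,\mathbb E\sigma_j(\zeta)=0,\qquad
\sum_{j\text{ odd}}\kappa_j(N-j+1)w^{j-1}\,\mathbb E\sigma_{j-1}(\zeta)=\lambda .
$$
Hence $\mathbb E\sigma_j(\zeta)=0$ for $1\le j\le N$. Equivalently, $\mathbb E[(1+w)^{N_1}(1-w)^{N-N_1}]=1$ for all $w$, where $N_1$ is the number of treated units. Substituting $y=(1+w)/(1-w)$ gives $\mathbb Ey^{N_1}=((1+y)/2)^N$, the generating function of the Binomial$(N,1/2)$ distribution. ∎

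## References

[1] P.L. Canner. Selecting One of Two Treatments When the Responses Are Dichotomous. *Journal of the American Statistical Association* 65:293–306, 1970.

[2] P. Guggenberger and J. Huang. On the Numerical Approximation of Minimax Regret Rules via Fictitious Play. arXiv:2503.10932, 2025.

[3] P. Hull. Robust Experimental Design and Estimation with Bounded Potential Outcomes. arXiv:2608.09812, 2026.

[4] S. Karlin and A. Novikoff. Generalized Convex Inequalities. *Pacific Journal of Mathematics* 13:1251–1279, 1963.

[5] E.L. Lehmann and J.P. Romano. *Testing Statistical Hypotheses*, third edition. Springer, 2005.

[6] C.F. Manski. Minimax-Regret Treatment Choice with Missing Outcome Data. *Journal of Econometrics* 139:105–115, 2007.

[7] J.L. Montiel Olea, C. Qiu, and J. Stoye. Decision Theory for Treatment Choice Problems with Partial Identification. *Review of Economic Studies*, 2026a. arXiv:2312.17623.

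[8] J.L. Montiel Olea, C. Qiu, and J. Stoye. Local Asymptotics for Treatment Choice with Partial Identification. arXiv:2608.09027, 2026b.

[9] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[10] K.H. Schlag. Eleven. Technical Report, European University Institute, 2006.

[11] J. Stoye. Minimax Regret Treatment Choice with Finite Samples and Missing Outcome Data. In *Proceedings of the Fifth International Symposium on Imprecise Probability: Theories and Applications*, Prague, 2007.

[12] J. Stoye. Minimax Regret Treatment Choice with Finite Samples. *Journal of Econometrics* 151:70–81, 2009.

[13] J. Stoye. Minimax Regret Treatment Choice with Covariates or with Limited Validity of Experiments. *Journal of Econometrics* 166:138–156, 2012.

[14] K. Yata. Optimal Decision Rules Under Partial Identification. arXiv:2111.04926, 2021.
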